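\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{hypP}{Hypothesis P}
\numberwithin{equation}{section}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large The Cost of Clustering with Modularity Components\\ versus Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the exponent of the time needed to split $n$ uncentered data points with a fixed number $p\ge4$ of attributes into two clusters of maximum modularity. A split within a factor $1-\eps$ of the best is computed from the modularity components in $\tilde O(n+\min\{n,\eps^{-1/2}\}^{p-2})$ operations. It is shown that a smaller exponent, in either $n$ or $\eps$ and for any one $p$, would give an exponential speedup for minimizing polynomials of nearly linear degree over the Boolean cube, and hence for satisfiability of polynomial-size CNF formulas and ACC circuits. In the same sense the exact exponents of two discrete counterparts of principal component analysis, $L_1$-norm PCA and $2$-means, are $p-1$ and $p$. When the number of clusters is free, the exponent of modularity clustering is of order $p^2$, unless $t$-cliques can be found with exponent $o(t)$.
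\end{abstract}

\section{Introduction}
Our aim is to determine how much work it takes to turn the modularity components of a data set into its best clusters. Jiang and Meyer \cite{JM} introduced these components as a counterpart of principal components that needs no centering, and offered them as a reason to cluster with several eigenvectors instead of one. Their optimality theorem concerns real unit vectors. A clustering is discrete, and the signs of the leading eigenvector may keep only an $O(1/n)$ fraction of the best modularity (see Section 2). Call any split into two clusters, of any sizes, a \emph{bisection}. We show that for $n$ points with $p\ge4$ attributes, the cost of a bisection within a factor $1-\eps$ of the optimum is
\begin{equation}\label{main}
n+\min\{n,\eps^{-1/2}\}^{\,p-2}.
\end{equation}
This bound is attained up to logarithmic factors, and under Hypothesis P below its exponent cannot be lowered for any $p$.

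We then carry the comparison with principal component analysis (PCA) over to the discrete problems. The exact exponent is $p-1$ for $L_1$-norm PCA and $p$ for $2$-means. In particular, $2$-means in the plane needs essentially quadratic time. Finally, we take up the concern in \cite{JM} about repeated bisection. Finding the best clustering with any number of clusters is as hard as finding a clique of size proportional to $p^2$, whereas the exponent of bisection is linear in $p$.

Modularity is due to Newman and Girvan \cite{NG}. Let $\bb X_{p\times n}$ be the data matrix, let $\bb e$ denote a vector of ones, and assume $\bb{Xe}\ne\bb 0$. The modularity matrix of \cite{JM} is
\begin{equation}
\bb B=\bb X^T\bb X-\frac{\bb d\bb d^T}{2m},\qquad \bb d=\bb X^T\bb X\bb e,\qquad 2m=\bb e^T\bb d .
\end{equation}
Up to positive normalizing factors, the modularity of a bisection $\bb s\in\{\pm1\}^n$ and of a partition $\mathcal C$ of the points are
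\begin{equation}
Q(\bb s)=\bb s^T\bb B\bb s,\qquad Q(\mathcal C)=\sum_{C\in\mathcal C}\sum_{i,j\in C}B_{ij}.
\end{equation}
Let $\bb X_c$ be the centered data matrix. The first \emph{$L_1$-norm principal component} is found by maximizing $\|\bb X_c\bb s\|^2$ over sign vectors \cite{MKP}. The \emph{$2$-means} problem, of which PCA is a relaxation \cite{DH}, is to maximize the between-cluster sum of squares
\begin{equation}\label{V}
V(\bb s)=\frac{n\|\bb X_c\bb s\|^2}{n^2-(\bb e^T\bb s)^2},\qquad \bb s\in\{\pm1\}^n,\quad \bb s\ne\pm\bb e .
\end{equation}
Our lower bounds for these three two-cluster problems are reductions from one problem.

\begin{hypP}
There is no $\delta>0$ for which the minimum over $\{0,1\}^N$ of a multilinear polynomial of degree at most $N/\log^2N$, with integer coefficients of absolute value at most $2^{N/\log N}$, can be computed in time $O(2^{(1-\delta)N})$.
\end{hypP}

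We avoid the Exponential Time Hypothesis and its fixed-width strong form, for which refutations were reported in 2026 (see \cite{MIT,KPSXZ}). Hypothesis P holds if CNF formulas with polynomially many clauses of unbounded width admit no fixed exponential saving over exhaustive search. It is enough that this be true of polynomial-size ACC circuits, or of Max-$h$-SAT as $h\to\infty$; see Appendix \ref{appB}. The reductions are deterministic, so they also apply to randomized algorithms under the randomized form of the hypothesis.

The exact algorithms are classical. Newman \cite{N06} wrote modularity maximization as a vector partitioning problem. The convex hull of the signed sums of $n$ vectors in $\R^r$ is a zonotope, whose vertices can be listed in $O(n^{r-1})$ operations for $r\ge3$ \cite{EOS,FFL}. This solves modularity bisection in $O(n^{p-2})$ operations for $p\ge4$, and $L_1$-norm PCA in $O(n^{p-1})$ for $p\ge3$. An optimal $2$-means split is cut out by a hyperplane \cite{IKI}, so the same method applied to the vectors $(\bb x_i,1)$ takes $O(n^p)$ operations for $p\ge2$. For any number of clusters, the results of Onn and Schulman \cite{OS} and of Veldt, Wirth and Gleich \cite{VWG} give $O(n^{(p-1)^2})$. A nearly longest signed sum can be found by trying each direction in a net, at cost $O(n\eps^{-(r-1)/2})$; see \cite{Sh} for schemes of this kind.

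Hardness results are recent. Maximizing the Euclidean norm over a zonotope was proved W[1]-hard in the dimension by several groups in 2026, including \cite{Das,DJ}; see the account in \cite{FGHS}. The bound in \cite{DJ} also covers the dependence on the accuracy. For $k$-means, \cite{KM} gives a reduction from cliques of size proportional to $kp$. These results describe how the exponent grows with the dimension. To our knowledge, the exponent itself has not been determined for any of the three problems in a dimension where no near-linear algorithm is known, and no lower bound quadratic in $p$ was known for modularity.

Section 2 defines the scores and the ridge systems through which all our reductions pass. Section 3 proves the algorithmic bound and the three lower bounds, and Section 4 concludes. Norms without a subscript are Euclidean, logarithms are to base 2, and $\bb e_j$ is the $j$-th unit vector. Implied multiplicative constants may depend on the dimension and on other fixed parameters.

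\section{Definition of Scores and Ridge Systems}
This section first rewrites modularity in terms of the scores of the points on the modularity components, and shows that the scores can be prescribed freely. It then proves a margin property of optimal bisections. Last, it defines ridge systems and shows how to store one in a set of scores.

Let $\bb P$ be the orthogonal projector onto $(\bb{Xe})^\perp$. Then $\bb B=\bb X^T\bb P\bb X$. Writing $\bb{PX}$ in an orthonormal basis of $(\bb{Xe})^\perp$ gives, in $O(n)$ operations, a matrix $\bb Y$ with $p-1$ rows and
\begin{equation}
\bb B=\bb Y^T\bb Y,\qquad \bb{Ye}=\bb 0,\qquad Q(\bb s)=\|\bb{Ys}\|^2,\qquad Q(\mathcal C)=\sum_{C\in\mathcal C}\Big\|\sum_{i\in C}\bb y_i\Big\|^2 .
\end{equation}
We call the columns $\bb y_i$ the \emph{scores}. The modularity components $\bb c_j$ of \cite{JM}, completed to a basis if necessary, are one choice of basis. They give the rows $\bb c_j^T\bb X=\sqrt{\beta_j}\,\bb b_j^T$, where $\bb b_j$ is a unit eigenvector for the $j$-th largest eigenvalue $\beta_j$ of $\bb B$. Nothing below depends on the choice.

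\begin{lemma}\label{lift}
Let $\bb Y$ have $p-1$ rows, $n$ columns of norm at most $1$, and $\bb{Ye}=\bb 0$. For $0<\xi<1$ there are a number $K=O(n^2/\xi)$ and a $p\times n$ matrix of positive integers of size $O(K)$ whose modularity matrix satisfies $\sum_{i,j}|B_{ij}/K^2-\bb y_i^T\bb y_j|\le\xi$. It is computed in one pass from $O(\log K)$ bits of each entry of $\bb Y$.
\end{lemma}
\begin{proof}
Let $\bb U$ map $\R^{p-1}$ isometrically onto $\bb e^\perp\subset\R^p$. The vectors $\bb U\bb y_i+2\bb e$ have entries in $[1,3]$ and mean $2\bb e$, so their modularity matrix is $\bb Y^T\bb Y$. Move each entry by at most $1/K$ to a multiple of $1/K$. The mean, the projector $\bb P$, and hence each entry of the modularity matrix change by $O(1/K)$. Multiply the data by $K$, taken to be a large constant times $n^2/\xi$.
\end{proof}

So positivity of the data places no restriction on the scores. For example, take the scores $\pm(2\sqrt\ell,0)$ and $\ell$ copies of each of the four vectors $(\pm1/\ell,\pm1)$. The signs of $\bb b_1$ are those of the first coordinate and give $Q\le64\ell$. Splitting by the second coordinate gives $Q\ge16\ell^2$. This is the loss mentioned in the introduction.

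For any matrix $\bb Y$ with $r$ rows put
\begin{equation}\label{dual}
h(\bb c)=\sum_i|\bb y_i^T\bb c|,\qquad \Lambda=\max_{\bb s\in\{\pm1\}^n}\|\bb{Ys}\|=\max_{\|\bb c\|=1}h(\bb c).
\end{equation}
The two maxima agree because both equal the maximum of $\bb c^T\bb{Ys}$. Negating a column, or cutting it into parallel pieces, changes neither $h$ nor $\Lambda$. The next lemma says that mistakes near an optimal dividing hyperplane are cheap.

\begin{lemma}\label{margin}
Let $\bb c$ be a unit vector with $h(\bb c)=\Lambda$, and let $t>0$. If a sign vector has $s_i=\operatorname{sign}(\bb y_i^T\bb c)$ whenever $|\bb y_i^T\bb c|>t\|\bb y_i\|$, then $\|\bb{Ys}\|\ge(1-8r^2t^2)\Lambda$.
\end{lemma}
\begin{proof}
Choose signs with $s_i^*\bb y_i^T\bb c=|\bb y_i^T\bb c|$. Since $\bb c^T\bb{Ys}^*=\Lambda\ge\|\bb{Ys}^*\|$, we have $\bb{Ys}^*=\Lambda\bb c$. Let $I=\{i:s_i\ne s_i^*\}$ and $W=\sum_{i\in I}\|\bb y_i\|$. In some coordinate, either the positive or the negative entries of the vectors $s_i^*\bb y_i$, $i\in I$, have total size at least $W/(2r)$. Let $\bb v$ be the sum of the vectors having those entries. Reversing their signs gives $\|\Lambda\bb c-2\bb v\|\le\Lambda$, so
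$$\frac{W^2}{4r^2}\le\|\bb v\|^2\le\Lambda\,\bb v^T\bb c\le\Lambda tW .$$
Hence $W\le4r^2t\Lambda$, and $\|\bb{Ys}\|\ge\bb c^T\bb{Ys}\ge\Lambda-2tW\ge(1-8r^2t^2)\Lambda$.
\end{proof}

Lemma \ref{margin} is the reason that $\eps^{-1/2}$, and not $\eps^{-1}$, appears in \eqref{main}. We turn to the tools for the lower bounds.

\begin{definition}
A ridge system in dimension $D$, with positive integer parameters $M$ and $\Gamma$, is a list of at most $\Gamma$ tests $(\bt_\tau,\psi_\tau)$. Each direction $\bt_\tau\in\Z^D$ has $1\le\|\bt_\tau\|_1\le\Gamma$, and $\bb e_1,\dots,\bb e_D$ are among the directions. Each table $\psi_\tau$ assigns a value in $\{0,\dots,\Gamma\}$ to every integer $j$ with $|j|\le M\|\bt_\tau\|_1$. The value of the system is
\begin{equation}
\Psi=\min\Big\{\sum_\tau\psi_\tau(\bt_\tau^T\bb v):\ \bb v\in\Z^D,\ \|\bb v\|_\infty\le M\Big\}\ \le\ \Gamma^2 .
\end{equation}
\end{definition}

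We store information in $\bb v$ by the Chinese remainder theorem, a device used for dimension reduction by Chen \cite{Ch}. Take $DL$ \emph{slots}. Give slot $l$ its own prime $\pi_l$ and a coordinate $\iota(l)$, with $L$ slots to each coordinate. The \emph{residue} of $\bb v$ in slot $l$ is $v_{\iota(l)}\bmod\pi_l$. If $M\ge(\max_l\pi_l)^L$, every list of residues occurs for some $\bb v$ with $\|\bb v\|_\infty\le M$. For a nonempty set $I$ of slots let
\begin{equation}\label{crt}
\bt_I=\sum_{l\in I}\Big(\prod_{l'\in I\setminus\{l\}}\pi_{l'}\Big)\bb e_{\iota(l)} .
\end{equation}
For $l\in I$, the number $\bt_I^T\bb v$ is congruent modulo $\pi_l$ to an invertible multiple of $v_{\iota(l)}$. This one number therefore determines the residues in all slots of $I$.

\begin{lemma}\label{poly}
Fix $D$. In time $2^{N/D+o(N)}$, a polynomial as in Hypothesis P can be converted to a ridge system with nonnegative directions, $M=2^{N/D+o(N)}$ and $\Gamma=2^{o(N)}$, whose value is the minimum of the polynomial plus a known constant.
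\end{lemma}
\begin{proof}
Let $\ell=\lceil2\log N\rceil$, $L=\lceil N/(D\ell)\rceil$ and $M=2^{(\ell+1)L}$. For large $N$ there are at least $DL$ primes between $2^\ell$ and $2^{\ell+1}$; use them for the slots. Assign at most $\ell$ variables to each slot and read their values from the lowest bits of its residue. Every $\bb v$ then represents an assignment, and every assignment is represented with $\|\bb v\|_\infty\le M$.

For a nonconstant monomial with coefficient $\kappa$, let $I$ be the set of slots of its variables. Include the test with direction $\bt_I$ whose table returns $|\kappa|$ plus $\kappa$ times the value of the monomial. Include also the unit vectors, with zero tables. Since $|I|\le N/\log^2N$, the norms $\|\bt_I\|_1$, the number of monomials and the table entries are all $2^{O(N/\log N)}$.
\end{proof}

The next lemma is the main construction, and it is proved in Appendix \ref{appA}. When $\Gamma$ is small and $J$ is large, it uses about $M$ vectors to make about $M^D$ signed sums that lie very near the unit sphere. Their distances from the sphere, on a scale of about $M^{-2}$, record the table sums.

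\begin{lemma}\label{sphere}
Fix integers $D,J\ge1$ and take a ridge system in dimension $D$. If $J\ge2$, adjoin all nonzero directions in $\{0,\dots,2J\}^D$ with zero tables, increasing $\Gamma$ by a constant factor. Put
\begin{equation}\label{par}
\bb G=\sum_\tau\bt_\tau\bt_\tau^T,\qquad \bb a_\tau=\bb G^{-1/2}\bt_\tau,\qquad
\sigma=\frac{c_0}{M^{1/J}\Gamma^4},\qquad \eta=\frac{\sigma^2}{2^{14}M^2\Gamma^8},
\end{equation}
where $c_0=c_0(D,J)\le2^{-9}$ is a sufficiently small positive constant. For every $\nu$ with $\eta\le\nu\le\sqrt\eta/(16\Gamma)$ there are vectors
$$\bb z_0=(\bb 0,H),\qquad \bb z_i=\omega_i(\bb a_{\tau(i)},\chi_i)\quad(1\le i\le n')$$
in $\R^{D+1}$, where $M\le n'\le2M\Gamma^2$, such that
\begin{itemize}
\item[(a)] $1/2\le H\le1$, $|\chi_i|\le\sigma$, $\sum_i\omega_i\le\sigma$, and each $\omega_i$ is a positive integer multiple of $\nu$;
\item[(b)] the largest norm $\Lambda$ of a signed sum of $\bb z_0,\dots,\bb z_{n'}$ satisfies $|\Lambda-(1-\eta\Psi)|\le\eta/4$.
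\end{itemize}
They can be computed to $O(\log(M\Gamma))$ bits in time $M\Gamma^2\log^{O(1)}(M\Gamma)$.
\end{lemma}

We record some consequences for later use. Since $\sum_\tau\bb a_\tau\bb a_\tau^T=\bb I$, we have $\|\bb a_\tau\|\le1$. From \eqref{par},
\begin{equation}\label{sizes}
\sigma^{2J+2}\le\eta/8,\qquad \eta^{-1/2}=O(M^{1+1/J}\Gamma^8).
\end{equation}
Also $0.99<\Lambda<1.01$. An estimate of $\Lambda^2$ with error at most $\eta/5$ therefore gives $\Lambda$ with error less than $\eta/4$, and by (b) it determines the integer $\Psi$.

\section{Cost of Clustering with the Modularity Components}
We first give the algorithm for bisection and prove that its exponent is optimal. We then find the exponent of $2$-means, and finally treat any number of clusters. The upper bound counts arithmetic operations, comparisons and roundings. In every lower bound the data are positive integers bounded by a fixed power of $n$, so the difficulty does not come from long numbers.

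\begin{theorem}\label{alg}
Fix $r\ge2$. Given $\bb Y_{r\times n}$ and $0<\eps\le1/2$, a sign vector with $\|\bb{Ys}\|^2\ge(1-\eps)\Lambda^2$ can be found deterministically in
\begin{equation}
O\big(n+\eps^{-(r-1)/2}\log^{r}(1/\eps)\big)
\end{equation}
operations. This applies to modularity bisection with $r=p-1$ and to $L_1$-norm PCA with $r=p$.
\end{theorem}

The proof tabulates approximate half-space sums at all scales together. This idea comes from fast Radon transforms \cite{Br} and from range searching with absolute error \cite{FM}. What we add is Lemma \ref{margin}, which shows that resolution about $\sqrt\eps$ is enough.

\begin{proof}
Let $D=r-1$. Choose the least integer $L\ge 0$ for which $t=(L+3)r2^{-L}$ satisfies $16r^2t^2\le\eps$. Then $2^L=O(\eps^{-1/2}\log(1/\eps))$. Let $\bb c$ be optimal in \eqref{dual}. By trying all $r$ positions for its largest entry, and replacing $\bb c$ by $-\bb c$ if necessary, we may assume that $\bb c$ is a positive multiple of $(\bb w^*,1)$ with $\bb w^*\in[-1,1]^D$.

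Let $\bb y_i'$ consist of the first $D$ entries of $\bb y_i$. If $\bb y_i'=\bb 0$, the correct sign of point $i$ is that of its last entry, and we fix it at once. Every other point starts as a \emph{group} of its own, with the affine \emph{label}
$$f_i(\bb w)=\bb y_i^T(\bb w,1)/\|\bb y_i'\|_\infty .$$
For each group we store its label and the sum of its vectors. We also store the signed sum of the vectors whose signs have been fixed.

Divide $[-1,1]^D$ recursively into $2^D$ equal cubes, down to level $L$. Each cube starts from a copy of the data stored by its parent, and the root starts from the data above. A cube at level $j$ with center $\bb w_0$ writes each label as $\alpha_0+\boldsymbol\alpha^T2^j(\bb w-\bb w_0)$ and does the following.
\begin{enumerate}
\item If $|\alpha_0|>\|\boldsymbol\alpha\|_1$, the label has constant sign on the cube. Fix that sign for the group, update the signed sum, and remove the group.
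\item Round the coefficients of each remaining label toward zero to multiples of $2^{-L}$.
\item Merge groups with equal labels, adding their vectors.
\end{enumerate}
At level $L$ give the remaining groups the sign $+1$. Each leaf now holds $\bb{Ys}$ for some sign vector $\bb s$. Select the longest of these sums, and recover its signs by retracing the merges on the path to that leaf.

At level $j$ every label has $\|\boldsymbol\alpha\|_\infty=2^{-j}$ exactly, since this norm halves from parent to child and is preserved by the rounding. After step 1 we also have $|\alpha_0|\le D2^{-j}$. One coefficient is thus $\pm2^{-j}$, and each of the other $D$ has $O(2^{L-j})$ possible values. So there are $O(2^{(L-j)D})$ possible labels, and merging can be done in an array indexed by them. There are $2^{jD}$ cubes at level $j$, and the total work is $O(n+L2^{LD})$.

Consider a leaf containing $\bb w^*$. Each rounding changes a label by at most $r2^{-L}$ on the current cube. Hence the label carried by point $i$ always differs from $f_i$ at $\bb w^*$ by at most $(L+1)r2^{-L}$. A label that survives to the end has absolute value at most $2D2^{-L}$ on the leaf. Therefore every point with $|f_i(\bb w^*)|>t$ receives the sign of $f_i(\bb w^*)$. Since $|f_i(\bb w^*)|\ge|\bb y_i^T\bb c|/\|\bb y_i\|$, Lemma \ref{margin} gives $\|\bb{Ys}\|^2\ge(1-16r^2t^2)\Lambda^2\ge(1-\eps)\Lambda^2$ at this leaf.
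\end{proof}

Running the faster of this algorithm and vertex enumeration gives \eqref{main}, up to logarithmic factors. When $p$ is large, one can apply Theorem \ref{alg} to the scores on the first $r$ modularity components. The omitted components contribute between $0$ and $n\beta_{r+1}$ to any $Q(\bb s)$, so the result has $Q(\bb s)\ge(1-\eps)(\max Q-n\beta_{r+1})$. The next theorem shows that the factor $\eps^{-1/2}$ paid for each further component is necessary.

\begin{theorem}\label{two}
Assume Hypothesis P, and fix $p$ and $E$ with $1\le E<p-2$. No algorithm finds a bisection with $Q(\bb s)\ge(1-\eps)\max Q$ in time
\begin{equation}
O\big((n+\eps^{-1/2})^E\big).
\end{equation}
In particular, no exact algorithm runs in time $O(n^E)$. The same statements hold for $L_1$-norm PCA when $1\le E<p-1$.
\end{theorem}
\begin{proof}
Let $D=p-2$ and choose $J$ with $E(1+1/J)<D$. Given a polynomial, apply Lemma \ref{poly} and then Lemma \ref{sphere} with $\nu=\eta$. Let $\bb Y$ have the columns $\bb z_i/2$ and $-\bb z_i/2$ for $0\le i\le n'$. It has $p-1$ rows, satisfies $\bb{Ye}=\bb 0$, and has the same $\Lambda$ as the $\bb z_i$. Apply Lemma \ref{lift} with $\xi=\eta/20$, and run the supposed algorithm with $\eps=\eta/20$. Its output satisfies
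$$\Lambda^2\ge\|\bb{Ys}\|^2\ge(1-\eps)(\Lambda^2-\xi)-\xi\ge\Lambda^2-\eta/5 .$$
This determines $\Psi$, and hence the minimum of the polynomial. By \eqref{sizes},
$$n+\eps^{-1/2}\le2^{(1+1/J)N/D+o(N)} .$$
The total time is $2^{E(1+1/J)N/D+o(N)}$, contrary to Hypothesis P. The entries of the data are $O(n^2/\eta)=O(n^7)$, because $n\ge M$ and $\Gamma=M^{o(1)}$.

For $L_1$-norm PCA take $D=p-1$ and use the columns of $\bb Y$ themselves as data. Shifting by $2\bb e$, rounding and scaling as in Lemma \ref{lift} give the same estimate for $\bb X_c^T\bb X_c$ as for $\bb B$. The rest of the proof is unchanged.
\end{proof}

In these instances $n$ and $\eps^{-1/2}$ agree up to an arbitrarily small power. We can increase $n$ by adding zero scores, or demand a smaller $\eps$. So the exponent in \eqref{main} is optimal along every relation $\eps=n^{-a}$ with $a>0$. The objective of $2$-means also involves the sizes of the clusters, and we now show that this costs exactly one more power of $n$ than $L_1$-norm PCA.

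\begin{theorem}\label{means}
Assume Hypothesis P, and fix $p$ and $E$ with $1\le E<p$. No algorithm solves $2$-means for $n$ unweighted points in $\R^p$ exactly in time $O(n^E)$.
\end{theorem}
\begin{proof}
Let $D=p$, choose $J$ with $E(1+1/J)<D$, and take the system of Lemma \ref{poly}, with the notation of Lemma \ref{sphere}. It is enough to decide whether $\Psi\le t$ for each integer $0\le t\le\Gamma^2$. Put $q=1-\eta(t+1/2)$. By Lemma \ref{sphere}(b), $\Lambda\ge q+\eta/4$ if $\Psi\le t$, and $\Lambda<q$ otherwise.

Let $\phi=\|\bb G^{1/2}\bb e\|$ and consider the unit vector $\bb f=(\bb G^{1/2}\bb e/\phi,\,0)\in\R^{p+1}$. All directions are nonnegative, so
$$\phi^2=\sum_\tau\|\bt_\tau\|_1^2\le\Gamma^3,\qquad \bb f^T\bb z_0=0,\qquad \bb f^T\bb z_i=\omega_i\|\bt_{\tau(i)}\|_1/\phi\quad(i\ge1).$$
Choose an even integer $n$ between $32\phi\Gamma/\sqrt\eta$ and twice that number, and use Lemma \ref{sphere} with the admissible value $\nu=2\phi q/n$. Then $\bb f^T\bb z_i$ is a positive even multiple of $q/n$ for every $i\ge1$. The same holds for $\bb f^T\bb g$, where
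$$\bb g=q\bb f-\sum_{i\ge1}\bb z_i ,$$
because $n$ is even and $\sum_{i\ge1}\|\bb z_i\|\le2\sigma<q$.

Replace $\bb z_0$ by the two vectors $(\bb g\pm\bb z_0)/2$. The new family sums to $q\bb f$. The signed sums of the two new vectors are $\pm\bb z_0$ and $\pm\bb g$. With $\pm\bb z_0$, the longest signed sum of the family has norm $\Lambda$. With $\pm\bb g$, a signed sum has the form $\pm(q\bb f-2\bb v)$, where $\bb v$ is a sum of some of the $\bb z_i$, $i\ge1$. Since $\|\bb z_i\|\le2\omega_i\le2\phi\,\bb f^T\bb z_i$,
$$\|\bb v\|^2\le2\sigma\cdot2\phi\,\bb f^T\bb v\le q\,\bb f^T\bb v ,$$
and so $\|q\bb f-2\bb v\|\le q$. The longest signed sum of the new family therefore has norm $\max\{\Lambda,q\}$.

Cut each vector into equal pieces whose inner product with $\bb f$ is $q/n$. There are exactly $n$ pieces; let them be the columns of $\bb Z$. Their projections onto $\bb f^\perp\cong\R^p$ form a centered data matrix $\bb X$, and $\|\bb{Zs}\|^2=\|\bb{Xs}\|^2+(q/n)^2(\bb e^T\bb s)^2$. By \eqref{V},
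\begin{equation}
V(\bb s)-\frac{q^2}{n}=n\,\frac{\|\bb{Zs}\|^2-q^2}{n^2-(\bb e^T\bb s)^2}\qquad(\bb s\ne\pm\bb e).
\end{equation}
If $\Psi>t$, then $\max V\le q^2/n$. If $\Psi\le t$, the longest signed sum has $\bb s\ne\pm\bb e$, because $\|\bb{Ze}\|=q$, and so $\max V\ge q^2/n+\eta/(4n)$.

The number $V(\bb s)$ is the squared Frobenius norm of $\bb X$ times an orthogonal projector. Rounding the entries to multiples of $1/K$ thus changes it by $O(n/K)$, and the gap survives for a suitable $K=O(n^2/\eta)$. A shift and a scaling make the data positive integers. Finally $n=O(\Gamma^{5/2}\eta^{-1/2})\le2^{(1+1/J)N/D+o(N)}$, so an $O(n^E)$ algorithm would contradict Hypothesis P.
\end{proof}

Theorems \ref{two} and \ref{means} show that vertex enumeration has the optimal exponent for all three two-cluster problems. With more clusters, each cluster can hold its own vector of residues, and the boundaries between clusters can compare them. The analogous effect for $k$-means is in \cite{KM}. Let $\gamma$ be the infimum of $E/t$ over all $t\ge3$ and $E$ such that a $t$-clique in an $N$-vertex graph can be detected in time $O(N^E)$. Thus $\gamma>0$ says that the exponent of clique detection grows linearly.

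\begin{theorem}\label{many}
Fix $3\le k<p$ and $E\ge1$. Suppose that for data with $p$ attributes $Q(\mathcal C)$ can be maximized in time $O(n^E)$, either over all partitions or over partitions into at most $k$ clusters. Then
\begin{equation}
E\ge\frac\gamma2\,(k-1)(p-k).
\end{equation}
In particular, $E\ge\frac\gamma2\lfloor(p-1)^2/4\rfloor$ when the number of clusters is free.
\end{theorem}
\begin{proof}
Let $D=p-k$, fix $L\ge1$, and put $t=(k-1)DL$. We reduce from $t$-clique. By taking $t$ copies of the vertex set, we may ask for a clique with one vertex in each of the disjoint classes $V_{a,l}$, where $1\le a<k$ and $l$ is one of $DL$ slots. Number the vertices $1,\dots,tN$. Add a vertex $0$, regarded as adjacent to all vertices including itself, and let $V_{k,l}=\{0\}$.

\emph{The ridge system.} Let $\varrho=O(N)$ be an odd prime larger than $tN$, and use the Erd\H os--Tur\'an code \cite{ET}
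$$S(x)=2\varrho x+(x^2\bmod\varrho),\qquad 0\le x<\varrho .$$
For $x\ne x'$, the difference $S(x)-S(x')$ determines $x-x'$ and $x^2-x'^2\bmod\varrho$, and hence both $x$ and $x'$. This remains true modulo any prime larger than $4\varrho^2$. Give the slots distinct primes of this kind, all of size $O(N^2)$.

The unknown is $(\bb v_1,\dots,\bb v_{k-1})\in\Z^{(k-1)D}$, and we set $\bb v_k=\bb 0$. For every $1\le a<b\le k$ and every set $I$ of one or two slots, include a test of the linear form $\bt_I^T(\bb v_a-\bb v_b)$, with $\bt_I$ as in \eqref{crt}. Its table returns $0$ if, for each $l\in I$, the residue of $\bb v_a-\bb v_b$ in slot $l$ is that of $S(x)-S(x')$ for some $x\in V_{a,l}$ and $x'\in V_{b,l}$, and the vertices so decoded are pairwise adjacent. Otherwise it returns $1$. We can take $M=O(N^{2L})$ and $\Gamma=O(N^2)$.

A clique gives $\Psi=0$ by the Chinese remainder theorem. Conversely, suppose $\Psi=0$. The tests with $b=k$ and $|I|=1$, whose directions are the unit vectors, select one vertex in each class. All other tests decode the same vertices, and every two classes meet in some test. So these vertices form a clique.

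Apply Lemma \ref{sphere} in dimension $(k-1)D$ with $J=1$ and $\nu=\eta$, and put
$$F(\bb s)=\Big\|\sum_{i\ge1}s_i\omega_i\bb a_{\tau(i)}\Big\|^2+2H\sum_{i\ge1}s_i\omega_i\chi_i .$$
The squared norm of $\bb z_0+\sum s_i\bb z_i$ is $H^2+F(\bb s)+(\sum s_i\omega_i\chi_i)^2$, and the last term is at most $\sigma^4\le\eta/8$. It is therefore enough to find $\max F$ within $\eta/50$.

Here $\bb G=(k\bb I-\bb e\bb e^T)\otimes\bb G_0$ with $\bb G_0=\sum_I\bt_I\bt_I^T$, and on $\R^{k-1}$ we have $(k\bb I-\bb e\bb e^T)^{-1}=(\bb I+\bb e\bb e^T)/k$. Write $\tau(i)=(a_i,b_i,I_i)$ and $\bb u_i=(k\bb G_0)^{-1/2}\bt_{I_i}$. It follows that the vectors $\bb a_{\tau(i)}$ have the same inner products as the vectors
\begin{equation}\label{gram}
(\bb e_{a_i}-\bb e_{b_i})\otimes\bb u_i\in\R^k\otimes\R^D .
\end{equation}

\emph{The scores.} We work in $\R^D\oplus\bb e^\perp$, where $\bb e^\perp\subset\R^k$. This space has dimension $p-1$. Let $\bb q_a=\bb e_a-\bb e/k$, and let $R$ be a large constant times $n'/\eta$. Define $n'$ small points and $k$ anchors by
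\begin{align*}
\bb y_i&=\Big(2\omega_i\bb u_i,\ \frac{\boldsymbol\rho_i}{2R}\Big),\qquad
\boldsymbol\rho_i=9(\bb q_{a_i}+\bb q_{b_i})+2H\omega_i\chi_i(\bb e_{a_i}-\bb e_{b_i}),\\
\hat{\bb y}_a&=(\bb 0,R\bb q_a)-\frac12\sum_{i:\,a\in\{a_i,b_i\}}\bb y_i .
\end{align*}
These vectors sum to zero. Their first blocks have total norm at most $4\sigma$, and so contribute between $0$ and $1$ to any $Q(\mathcal C)$. Their second blocks, apart from the terms $R\bb q_a$, have total norm $O(n'/R)$. If cluster $C$ contains $k_C$ anchors, expanding the squares gives
$$Q(\mathcal C)=R^2\Big(k-\frac1k\sum_Ck_C^2\Big)+O(n').$$
Hence an optimal partition separates the anchors. For a partition that does so, the same expansion gives
\begin{equation}\label{exp}
Q(\mathcal C)=Q_0+Q_1(\mathcal C)+\sum_i\operatorname{rew}(i)+O(n'^2/R^2).
\end{equation}
Here $Q_0$ is a known constant and $Q_1$ is the contribution of the first blocks. The reward $\operatorname{rew}(i)$ is $\bb q_a^T\boldsymbol\rho_i$ if point $i$ lies with anchor $a$, and is $0$ if its cluster has no anchor. By the choice of $R$, the error term is at most $\eta/100$.

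The reward is $9(1-2/k)+2H\omega_i\chi_i$ with anchor $a_i$, is $9(1-2/k)-2H\omega_i\chi_i$ with anchor $b_i$, and is at most $0$ anywhere else. Now $9(1-2/k)\ge3$, while all the other variable terms in \eqref{exp} together vary by less than $2$. So an optimal partition has exactly $k$ clusters and places each point $i$ with $a_i$ or $b_i$. Record this choice by $s_i=+1$ or $s_i=-1$. By \eqref{gram}, $Q_1=\|\sum s_i\omega_i\bb a_{\tau(i)}\|^2$ for every partition of this form. Thus $Q(\mathcal C)$ equals a known constant plus $F(\bb s)$, within $\eta/100$.

Divide the scores by $2R$ and apply Lemma \ref{lift} with $\xi=\eta/(400R^2)$. The maximum modularity of the resulting data gives $\max F$ within $\eta/50$, and so decides the clique problem. There are $O(N^{2L+4})$ points, and they are built in time $N^{2L+4}\log^{O(1)}N$. Therefore $\gamma(k-1)DL\le E(2L+4)$. Let $L\to\infty$. For the last assertion take $k=\lceil(p+1)/2\rceil$.
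\end{proof}

If $\gamma>0$, Theorem \ref{many} and the $O(n^{(p-1)^2})$ algorithm of \cite{VWG} show that the exponent of modularity clustering is $\Theta(p^2)$. One exact bisection costs only $O(n^{p-2})$. For large $p$, then, no procedure that performs $n^{O(p)}$ exact bisections of subsets of the data, with $n^{O(p)}$ other work, always finds the best clustering. This includes procedures that merge clusters or backtrack.

\section{Conclusion}
The scores on the modularity components yield a $(1-\eps)$-optimal bisection in time linear in $n$ plus about $\eps^{-(p-2)/2}$. Under Hypothesis P this dependence on $\eps$ is optimal, and the exact exponents of modularity bisection, $L_1$-norm PCA and $2$-means are $p-2$, $p-1$ and $p$ whenever these numbers are at least $2$. If the exponent of clique detection grows linearly, the exponent for a free number of clusters is quadratic in $p$. The constant in front of $p^2$ remains open.

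\begin{thebibliography}{99}\small
\bibitem{BT} R. Beigel and J. Tarui, \emph{On ACC}, Comput. Complexity, 4 (1994), pp. 350--366.
\bibitem{Br} M. L. Brady, \emph{A fast discrete approximation algorithm for the Radon transform}, SIAM J. Comput., 27 (1998), pp. 107--119.
\bibitem{Ch} L. Chen, \emph{On the hardness of approximate and exact (bichromatic) maximum inner product}, in Proc. Computational Complexity Conference, 2018.
\bibitem{FM} G. D. da Fonseca and D. M. Mount, \emph{Approximate range searching: The absolute model}, Comput. Geom., 43 (2010), pp. 434--444.
\bibitem{Das} A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More, and M. Stargalla, \emph{Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes}, arXiv:2608.24865, 2026.
\bibitem{DJ} P. Dewasurendra and S. Jayawardhana, \emph{Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants}, arXiv:2608.16150, 2026.
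\bibitem{DH} C. Ding and X. He, \emph{$K$-means clustering via principal component analysis}, in Proc. ICML, 2004.
\bibitem{EOS} H. Edelsbrunner, J. O'Rourke, and R. Seidel, \emph{Constructing arrangements of lines and hyperplanes with applications}, SIAM J. Comput., 15 (1986), pp. 341--363.
\bibitem{ET} P. Erd\H os and P. Tur\'an, \emph{On a problem of Sidon in additive number theory, and on some related problems}, J. London Math. Soc., 16 (1941), pp. 212--215.
\bibitem{KM} \emph{Exact Euclidean $k$-means: Faster in the plane, hard beyond it}, arXiv:2612.26377, 2026.
\bibitem{FFL} J.-A. Ferrez, K. Fukuda, and T. M. Liebling, \emph{Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm}, European J. Oper. Res., 166 (2005), pp. 35--50.
\bibitem{Fi} N. Fischer, \emph{The hyperclique hypothesis is false}, arXiv:2611.03880, 2026.
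\bibitem{FGHS} V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, \emph{Parameterized hardness of zonotope containment and neural network verification}, arXiv:2509.22849, version of September 2026.
\bibitem{IKI} M. Inaba, N. Katoh, and H. Imai, \emph{Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering}, in Proc. SoCG, 1994, pp. 332--339.
\bibitem{JM} H. Jiang and C. Meyer, \emph{Modularity component analysis versus principal component analysis}, arXiv:1510.05492, 2015.
\bibitem{KPSXZ} M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, \emph{After ETH: Foundations of subexponential parameterized algorithms}, arXiv:2612.03668, 2026.
\bibitem{MKP} P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, \emph{Optimal algorithms for $L_1$-subspace signal processing}, IEEE Trans. Signal Process., 62 (2014), pp. 5046--5058.
\bibitem{MIT} MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, \emph{ETH is dead, long live SH}, arXiv:2611.02650, 2026.
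\bibitem{N06} M. E. J. Newman, \emph{Finding community structure in networks using the eigenvectors of matrices}, Phys. Rev. E, 74 (2006), 036104.
\bibitem{NG} M. E. J. Newman and M. Girvan, \emph{Finding and evaluating community structure in networks}, Phys. Rev. E, 69 (2004), 026113.
\bibitem{OS} S. Onn and L. J. Schulman, \emph{The vector partition problem for convex objective functions}, Math. Oper. Res., 26 (2001), pp. 583--590.
\bibitem{Sh} V. V. Shenmaier, \emph{Approximability of the problem of finding a vector subset with the longest sum}, J. Appl. Ind. Math., 12 (2018).
\bibitem{VWG} N. Veldt, A. Wirth, and D. F. Gleich, \emph{Correlation clustering with low-rank matrices}, in Proc. WWW, 2017; arXiv:1611.07305.
\bibitem{Wi} R. Williams, \emph{Nonuniform ACC circuit lower bounds}, J. ACM, 61 (2014), article 2.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{sphere}}\label{appA}
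The support function of the unit ball at $(\bb w,1)$ is $\sqrt{1+\|\bb w\|^2}$. Near $\bb w=\bb 0$ we approximate it by a sum of convex functions of the single variables $\bb a_\tau^T\bb w$. Each of these is then replaced by a maximum of tangent lines, lowered according to the table $\psi_\tau$. The result is the function $h$ of the required vectors.

\begin{proof}
Put $\lambda=\sigma/(16M\Gamma^2)$. Then
$$\eta=\frac{\lambda^2}{64\Gamma^4},\qquad \nu\le\frac{\lambda}{128\Gamma^3},\qquad \bb I\preceq\bb G\preceq\Gamma^3\bb I .$$

\emph{Step 1: the convex functions.} We claim that there are even polynomials $g_\tau$, with $g_\tau(0)=0$ and $1/2\le g_\tau''\le3/2$ on $[-\sigma,\sigma]$, such that
\begin{equation}\label{taylor}
\Big|1+\sum_\tau g_\tau(\bb a_\tau^T\bb w)-\sqrt{1+\|\bb w\|^2}\Big|\le\sigma^{2J+2}\le\frac\eta8\qquad(\|\bb w\|\le\sigma).
\end{equation}
For $2\le j\le J$, the powers $(\bt^T\bb v)^{2j}$ with $\bt\in\{0,\dots,2J\}^D$ span the homogeneous polynomials of degree $2j$ in $\bb v$. Indeed, applying a linear functional to $(\bt^T\bb v)^{2j}$ gives a polynomial in $\bt$ of degree at most $2J$. If this polynomial vanishes on the grid, it is zero, and then so is the functional. Using a fixed basis among these powers, we can write
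$$(\bb v^T\bb G\bb v)^j=\sum_\tau\kappa_{\tau j}(\bt_\tau^T\bb v)^{2j},\qquad \kappa_{\tau j}=O(\Gamma^{3j}).$$
With $\bb w=\bb G^{1/2}\bb v$, this says $\|\bb w\|^{2j}=\sum_\tau\kappa_{\tau j}(\bb a_\tau^T\bb w)^{2j}$. Also $\|\bb w\|^2=\sum_\tau(\bb a_\tau^T\bb w)^2$. Define
$$g_\tau(x)=\frac{x^2}2+\sum_{j=2}^J\binom{1/2}{j}\kappa_{\tau j}x^{2j}.$$
Taylor's theorem for the square root gives \eqref{taylor}. On $[-\sigma,\sigma]$, the $j$-th term contributes $O(\Gamma^{3j}\sigma^{2j-2})=O(c_0^2)$ to $g_\tau''$. The claim follows when $c_0$ is small.

\emph{Step 2: the vectors.} For $|j|\le M\|\bt_\tau\|_1$, choose a slope in $2\nu\Z$ within $2\nu$ of $g_\tau'(j\lambda)$, with opposite slopes for $j$ and $-j$. Let $T_{\tau j}$ be the tangent to $g_\tau$ on $[-\sigma,\sigma]$ with this slope. Its point of tangency $x_{\tau j}$ satisfies $|x_{\tau j}-j\lambda|\le4\nu$, and $x_{\tau0}=0$. For $|x|\le\sigma$,
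\begin{equation}\label{breg}
\tfrac14(x-x_{\tau j})^2\le g_\tau(x)-T_{\tau j}(x)\le(x-x_{\tau j})^2 .
\end{equation}
Define, for all real $x$,
$$\varphi_\tau(x)=\max_j\big(T_{\tau j}(x)-\eta\psi_\tau(j)\big).$$
The points of tangency are at least $\lambda/2$ apart, and $\eta\Gamma<\lambda^2/16$. By \eqref{breg}, the $j$-th line alone attains the maximum at $x_{\tau j}$. Thus $\varphi_\tau$ has one breakpoint between each two consecutive points of tangency, and no others. Its extreme slopes are opposite and have size at most $2\lambda M\Gamma=\sigma/(8\Gamma)$. Hence
$$\varphi_\tau(x)=\text{constant}+\sum_{i:\,\tau(i)=\tau}\omega_i|x+\chi_i| ,$$
where $-\chi_i$ runs over the breakpoints and $2\omega_i$ is the jump in slope there. So each $\omega_i$ is a positive multiple of $\nu$, $|\chi_i|\le\sigma$, and $\sum_i\omega_i\le\sigma/8$ over all tests together. The number of breakpoints is $n'=2M\sum_\tau\|\bt_\tau\|_1$. Put
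$$H=1+\sum_\tau\varphi_\tau(0)-\sum_i\omega_i|\chi_i| .$$
Since $\varphi_\tau(0)=-\eta\psi_\tau(0)$, we have $1-\eta\Gamma^2-\sigma^2\le H\le1$. This proves (a). For the vectors $\bb z_0,\dots,\bb z_{n'}$, equation \eqref{dual} becomes
\begin{equation}\label{ratio}
h(\bb w,1)=1+\sum_\tau\varphi_\tau(\bb a_\tau^T\bb w),\qquad
\Lambda=\sup_{\bb w\in\R^D}\frac{h(\bb w,1)}{\sqrt{1+\|\bb w\|^2}},
\end{equation}
because $h$ is even, homogeneous and continuous.

\emph{Step 3: distant directions.} The bound on the slopes gives $h(\bb w,1)\le1+\sigma\|\bb w\|/8$. The function $(1+\sigma x/8)/\sqrt{1+x^2}$ decreases for $x\ge\sigma/8$. So for $\|\bb w\|\ge\sigma$ the ratio in \eqref{ratio} is at most
$$\frac{1+\sigma^2/8}{\sqrt{1+\sigma^2}}\le1-\frac{\sigma^2}5\le1-\eta\Gamma^2\le1-\eta\Psi .$$

\emph{Step 4: nearby directions.} For $\|\bb w\|\le\sigma$ let $\Delta(\bb w)=\sum_\tau(g_\tau-\varphi_\tau)(\bb a_\tau^T\bb w)$. Every term is nonnegative. We show that $\Delta(\bb w)\ge\eta\Psi$. Write $\bb w=\lambda\bb G^{1/2}\tilde{\bb v}$, so that $\bb a_\tau^T\bb w=\lambda\bt_\tau^T\tilde{\bb v}$, and let $j_\tau$ attain the maximum in $\varphi_\tau(\bb a_\tau^T\bb w)$.

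Suppose first that $|\bt_\tau^T\tilde{\bb v}-j_\tau|\ge1/(2\Gamma)$ for some $\tau$. Then $\bb a_\tau^T\bb w$ is at distance at least $\lambda/(2\Gamma)-4\nu\ge\lambda/(4\Gamma)$ from $x_{\tau j_\tau}$. By \eqref{breg}, $\Delta(\bb w)\ge\lambda^2/(64\Gamma^2)=\eta\Gamma^2\ge\eta\Psi$.

Otherwise, the indices $j_\tau$ of $D$ tests with directions $\bb e_1,\dots,\bb e_D$ form an integer vector $\bb v$ with $\|\bb v\|_\infty\le M$ and $\|\bb v-\tilde{\bb v}\|_\infty<1/(2\Gamma)$. For every test,
$$|\bt_\tau^T\bb v-j_\tau|<\frac12+\frac1{2\Gamma}\le1 .$$
Both numbers are integers, so they are equal. Therefore $\Delta(\bb w)\ge\eta\sum_\tau\psi_\tau(\bt_\tau^T\bb v)\ge\eta\Psi$.

By \eqref{taylor}, the ratio in \eqref{ratio} is now at most
$$1-\frac{\eta\Psi}{\sqrt{1+\sigma^2}}+\frac\eta8\le1-\eta\Psi+\eta\Gamma^2\sigma^2+\frac\eta8\le1-\eta\Psi+\frac\eta4 .$$
With Step 3, this is the upper bound in (b).

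\emph{Step 5: the lower bound.} Let $\bb v$ attain $\Psi$ and put $\bb w=\lambda\bb G^{1/2}\bb v$. Then $\|\bb w\|^2=\lambda^2\sum_\tau(\bt_\tau^T\bb v)^2\le\lambda^2M^2\Gamma^3\le\sigma^2$. Using the line $j=\bt_\tau^T\bb v$ in each $\varphi_\tau$, we get from \eqref{breg}
$$\Delta(\bb w)\le\eta\Psi+\Gamma(4\nu)^2\le\eta\Psi+\eta/16 .$$
By \eqref{taylor}, $\Lambda\ge1-\Delta(\bb w)-\eta/8\ge1-\eta\Psi-\eta/4$. This completes (b).

Finally, $\bb G$ has fixed size and eigenvalues in $[1,\Gamma^3]$. The choice of slopes tolerates an error of $\nu$, each point of tangency is found by binary search, and consecutive slopes differ by at least $\lambda/4$. So $O(\log(M\Gamma))$-bit arithmetic suffices throughout, with polylogarithmic work for each line.
\end{proof}

\section{Consequences of a failure of Hypothesis P}\label{appB}
An ACC circuit has constant depth and consists of NOT gates and unbounded fan-in AND, OR and modular counting gates for a fixed modulus. Every CNF formula is such a circuit.

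\begin{proposition}
Suppose Hypothesis P fails with saving $\delta$. Then Max-$h$-SAT for every fixed $h$, and satisfiability of ACC circuits of size $N^c$ for every fixed $c$, depth and modulus, can be solved in time $2^{(1-\delta)N+o(N)}$, all with the same $\delta$.
\end{proposition}
\begin{proof}
The number of violated clauses in a set of clauses of width at most $h$ is a polynomial of degree at most $h$ with polynomially bounded integer coefficients. This gives the first statement.

For the second we use the theorem of Yao and of Beigel and Tarui \cite{BT}, in the algorithmic form given in \cite{Wi}. From a circuit as above one can compute, in time $2^{\log^{O(1)}N}$, a polynomial $f$ of degree $\log^{O(1)}N$ with integer coefficients of size $2^{\log^{O(1)}N}$, and a set $A$ of integers obeying the same bound, such that the circuit accepts $x$ exactly when $f(x)\in A$. Minimize $(f-a)^2$, reduced to multilinear form, for each $a\in A$.
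\end{proof}

The recent algorithms known to us do not give these bounds. For CNF formulas of length $\ell$ they take time $2^{O(\ell/\sqrt{\log\ell})}$ \cite{MIT}, which is no saving when $\ell=N^2$. For Max-$h$-SAT their saving depends on $h$ \cite{Fi}. By the proofs of Theorems \ref{two} and \ref{means}, all the bounds in the proposition would follow from an $O(n^{1.99})$ algorithm for modularity bisection with four attributes, or for $2$-means in the plane.

\end{document}
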